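\documentclass[abstract=true, DIV=14]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{The price of near-incrementality in $k$-center clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-0.5in}
\begin{abstract}
An incremental $k$-center algorithm opens one center per step, never closes any, and competes with the optimum for every $k$. Gonzalez's greedy algorithm achieves the ratio $2$, and Kozma recently proved that no incremental algorithm does better, regardless of running time.

We show that this barrier applies to a much larger class of algorithms. The factor $2$ cannot be improved even by an algorithm that holds $k+o(k)$ centers and closes $o(k)$ of them \emph{in every step}. The range $o(k)$ is best possible: for each $\gamma>0$, a ratio strictly below $2$ is attainable with $k$ centers and $\gamma k+O_\gamma(1)$ closures per step. If closures are forbidden, the barrier withstands even a linear number of extra centers: $sk$ centers do not help for any $s<10/9$, already in the rectilinear plane. In contrast, a constant \emph{amortized} number of closures per step suffices for the ratio $1+\eps$.
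\end{abstract}

\section{Introduction}\label{sec1}

Let $S$ be a set of $n$ points with a metric $d$. The cost of a set $C\subseteq S$ of centers is
$$\cost(C)=\max_{x\in S}\min_{c\in C}d(x,c),$$
and the (\emph{discrete}) \emph{$k$-center} problem asks for the smallest cost $\OPT_k$ attainable with $k$ centers.

Suppose that $S$ is known in advance, while the budget $k$ grows by one in each step. An algorithm then produces a sequence $C_1,\dots,C_n$ of center sets. Its \emph{approximation ratio} $\cR$ is the least number such that
$$\cost(C_k)\le \cR\cdot\OPT_k$$
for all inputs and all $k$. The algorithm is \emph{incremental} if $|C_k|\le k$ and $C_k\subseteq C_{k+1}$ throughout. All algorithms in this paper are deterministic, and their running time is unrestricted.

Gonzalez's algorithm~\cite{Gon85} starts from any point and keeps adding a point farthest from those already chosen. It is incremental and has $\cR\le2$. Kozma~\cite[Theorem 1.1]{Koz26} proved that no incremental algorithm has $\cR<2$, using a family of inputs on the line whose ratios tend to $2$.

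That proof shows that the very first center must be a mistake at some later step, when the budget leaves no room for it. It thus depends on enforcing both requirements of incrementality exactly. A planner running thousands of facilities, however, can usually afford a few more than budgeted, and can close a few that were badly placed. We call $|C_k\setminus C_{k+1}|$, the number of centers closed after step $k$, the \emph{recourse} of that step, and ask:

\smallskip
\textbf{\emph{How far must an algorithm depart from incrementality to achieve $\cR<2$?}}
\smallskip

Our main result is that every sublinear departure is useless, even if both requirements are relaxed together and the allowance for closures is renewed in every step.

\begin{theorem}\label{thm1}
Let $f(k)=o(k)$. No algorithm that satisfies
$$|C_k|\le k+f(k)\qquad\text{and}\qquad|C_k\setminus C_{k+1}|\le f(k)\qquad\text{for all }k$$
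has ratio $\cR<2$. More precisely, if $m\ge3$ is an integer and $f$ is any function with $f(k)\le k/(2\cdot27^m)$ for all large $k$, then every such algorithm has $\cR\ge2-4/m$.
\end{theorem}

Kozma's theorem is the case $f=0$. With $f(k)=k/\log(k+1)$, for example, an algorithm may replace its entire solution every $O(\log k)$ steps, and still cannot improve on the guarantee of the greedy algorithm. The condition $f(k)=o(k)$ is sharp, as any linear recourse breaks the barrier, with no extra centers.

\begin{theorem}\label{thm2}
For every $\gamma\in(0,1]$ there is an algorithm with $|C_k|\le k$ and $|C_k\setminus C_{k+1}|\le\gamma k+O(\gamma^{-2})$ for all $k$, whose ratio is $\cR\le2-2^{-O(\gamma^{-1}\log(2/\gamma))}<2$.
\end{theorem}

\paragraph{Extra centers alone.} If centers are never closed, the lower bound extends into the linear range.

\begin{theorem}\label{thm3}
Let $s<10/9$ and $c\ge0$. No algorithm with $C_k\subseteq C_{k+1}$ and $|C_k|\le sk+c$ for all $k$ has ratio $\cR<2$, even for inputs in the plane with the $\ell_\infty$ or the $\ell_1$ distance.
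\end{theorem}

Only the constant $10/9$ can be improved here. As in~\cite{CKNY08}, taking unions of optimal solutions for $1,2,4,\dots$ centers gives $\cR=1$ with fewer than $4k$ centers. The proof of Theorem~\ref{thm3} also shows that the price of incrementality is \emph{attained}: a single input of seven points forces the ratio $2$.

\paragraph{Worst-case and amortized recourse.} Centers that an algorithm closes could instead be left open. By Theorem~\ref{thm3}, an algorithm with $|C_k|\le k$ therefore cannot beat $2$ if it closes at most $\delta k$ centers in total up to step $k$, for a fixed $\delta<1/9$. With a larger constant, it can get arbitrarily close to the optimum.

\begin{theorem}\label{thm4}
For every $\eps\in(0,1]$ there is an algorithm with $|C_k|\le k$ and $\cR\le(1+\eps)^2$ that, for every $k$, closes at most $2\lceil\log_{1+\eps}(2/\eps)\rceil\cdot k$ centers in total up to step $k$.
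\end{theorem}

The recourse needed to beat the factor $2$ is thus $\Theta(1)$ per step on average, but $\Theta(k)$ in the worst case.

\paragraph{Related work.}
The closest earlier work is~\cite{Koz26}, which considers neither recourse nor extra centers. Its inputs lie on the line, whereas Theorem~\ref{thm3} uses the plane and Theorem~\ref{thm1} uses graph metrics.

Incremental $k$-median was introduced by Mettu and Plaxton~\cite{MP03}. Chrobak, Kenyon, Noga, and Young~\cite{CKNY08} studied it with extra facilities, and showed that a factor $4$ in size is necessary and sufficient for matching the optimal cost exactly. Their lower bound relies on minute differences in cost, while we need a gap of $2$. From~\cite{CKNY08,LNRW10} we borrow the operation of projecting one solution onto another.

Recourse has been studied extensively in \emph{consistent} clustering, where $k$ is fixed and the point set changes, e.g., see~\cite{LV17,LHG24,FS25}. Those results concern a different source of change and are incomparable to ours. Two ideas in our upper bounds have precedents in dynamic algorithms: keeping the solution within a slightly larger, slowly changing set~\cite{BCG24}, and spreading a change of solution over several steps~\cite{SS18}.

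Finally, our main lower bound is related to \emph{reconfiguration}, where one asks whether two solutions are connected by small changes, e.g., see~\cite{SMN14} for dominating sets. The obstacle we use within a single layer of the construction is the standard fact that a sparse random graph has an edge between any two large vertex sets.

\section{The lower bounds}\label{sec2}

As a warmup, we give the seven-point input and derive Theorem~\ref{thm3}. We then build the layered input that proves Theorem~\ref{thm1}.

\subsection{Three levels in the plane}\label{sec21}

Let $P$ consist of the following seven points, listed with their $\ell_\infty$ distances.
$$\begin{array}{l|ccccccc}
 &p_1&p_2&p_3&p_4&p_5&p_6&p_7\\\hline
p_1=(-3,0)&0&3&4&5&5&6&6\\
p_2=(0,0)&3&0&1&2&2&3&3\\
p_3=(1,-1)&4&1&0&1&2&3&4\\
p_4=(2,-1)&5&2&1&0&2&3&4\\
p_5=(2,1)&5&2&2&2&0&1&2\\
p_6=(3,2)&6&3&3&3&1&0&1\\
p_7=(3,3)&6&3&4&4&2&1&0
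\end{array}$$
The center sets $\{p_2\}$, $\{p_1,p_5\}$, and $\{p_1,p_3,p_6\}$ have costs $3$, $2$, and $1$.

\begin{lemma}\label{lem:seven}
If $A_1\subseteq A_2\subseteq A_3\subseteq P$ have costs strictly below $6$, $4$, and $2$, respectively, then $$|A_1|+|A_2|+2|A_3|\ge10.$$
\end{lemma}

\begin{proof}
All three sets are nonempty, so we may assume $|A_3|\le3$. The pairs at distance below $2$ form the paths $p_2p_3p_4$ and $p_5p_6p_7$, and leave $p_1$ isolated. Hence $A_3=\{p_1,p_3,p_6\}$. Of these three centers, only $p_1$ is at distance below $4$ from $p_1$, and only $p_6$ is at distance below $4$ from $p_7$. Thus $A_2\supseteq\{p_1,p_6\}$.

If $A_2=A_3$, the sum is at least $1+3+6$. Otherwise $A_2=\{p_1,p_6\}$. Since $d(p_1,p_6)=6$, we then have $A_1=A_2$, and the sum is $2+2+6$.
\end{proof}

An incremental algorithm has $|C_1|+|C_2|+2|C_3|\le9$, so its ratio on $P$ is at least $2$. The deficit adds up over copies of $P$.

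\begin{proof}[Proof of Theorem~\ref{thm3}]
Take $M$ copies of $P$, shifted horizontally by distinct multiples of $12$. Points in different copies are at distance at least $6$, and we have $\OPT_M\le3$, $\OPT_{2M}\le2$, and $\OPT_{3M}\le1$. If $\cR<2$, then $C_M$, $C_{2M}$, and $C_{3M}$ have costs below $6$, $4$, and $2$, so each copy is served by its own centers. Summing Lemma~\ref{lem:seven} over the copies gives
$$10M\le|C_M|+|C_{2M}|+2|C_{3M}|\le9sM+4c,$$
which is false for large $M$. The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ turns $\ell_\infty$ distances into $\ell_1$ distances.
\end{proof}

\subsection{Locking a layer}\label{sec22}

An algorithm with recourse could repair independent copies one after another. We therefore couple many small \emph{cells} into a \emph{layer}, in such a way that a poorly placed center in one cell forces poorly placed centers in others. Repairing a layer will require either many closures in one step or many spare centers. As $k$ grows, spare centers do become available, but by then the poor placement has spread to a much larger layer.

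\begin{claim}\label{cl:mix}
On every set $V$ of $N\ge1$ vertices there is a set of at most $23N$ arcs such that, for all $X,Y\subseteq V$ with $|X|,|Y|\ge N/4$, some arc leads from $X$ to $Y$.
\end{claim}

\begin{proof}
Draw $23N$ ordered pairs independently and uniformly. They all miss a given $X\times Y$ with probability at most $(15/16)^{23N}\le e^{-23N/16}<4^{-N}$, and there are at most $4^N$ choices of $X,Y$.
\end{proof}

Fix integers $m\ge3$ and $q\ge1$, and set
$$n_i=27^i q\quad(1\le i\le m),\qquad \lambda_i=2m-i\quad(0\le i\le m),\qquad D=\lambda_0=2m.$$
Note that $D/2\le\lambda_i\le D$. Take disjoint layers $V_1,\dots,V_m$ with $|V_i|=n_i$, and let $K=\sum_i n_i$. We form a directed graph on these $K$ vertices with three kinds of arcs:
\begin{itemize}
\item a loop at every vertex;
\item within each layer, the arcs given by Claim~\ref{cl:mix};
\item for $i<m$, arcs from each vertex of $V_i$ to $27$ \emph{children} in $V_{i+1}$, the sets of children partitioning $V_{i+1}$.
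\end{itemize}

The input $S$ is the vertex set of a second graph, undirected and weighted. For each $x\in V_i$, it contains the following points, which form the \emph{cell} of $x$:
\begin{itemize}
\item a \emph{hub} $h_x$ and a \emph{core} $c_x$, joined by an edge of length $\lambda_i$;
\item for each arc $(x,y)$, a \emph{link} $z_{xy}$, joined to $c_x$ by an edge of length $\lambda_i$ and to $h_y$ by an edge of length $D$;
\item if $i=1$, a \emph{pendant} $p_x$, joined to $h_x$ by an edge of length $D$.
\end{itemize}
The metric is the shortest-path distance, truncated at $2D$. Let $k_0=K$, and $k_j=K+2n_j$ for $1\le j\le m$.

\begin{lemma}\label{lem:opt}
For $0\le j\le m$, we have $\OPT_{k_j}\le\lambda_j$.
\end{lemma}

\begin{proof}
For $j=0$, take all hubs. For $j\ge1$, take all cores, all pendants, and all remaining points in the cells of $V_1,\dots,V_{j-1}$. Any other point lies in a cell of some $V_i$ with $i\ge j$, within $\lambda_i\le\lambda_j$ of its core. The cells of $V_i$ contain at most $(1+1+23+27)n_i=52n_i$ hubs and links, so the number of centers is at most
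$$K+n_1+52\sum_{i<j}n_i=K+n_1+2(n_j-n_1)\le k_j.\qedhere$$
\end{proof}

Given a center set $C$, we call a vertex $x$ \emph{pinned} if $h_x$ is a center and is the only center in the cell of $x$. We call $x$ \emph{vacant} if $h_x\notin C$, and \emph{crowded} if its cell contains at least two centers. Every vertex has at least one of these properties.

\begin{claim}\label{cl:local}
Let $1\le i\le m$, and suppose that $\cost(C)<2\lambda_i$. Then:
\begin{enumerate}[(a)]
\item At most $|C|-K$ vertices are crowded.
\item If $x\in V_i$ is pinned, then $i<m$, and no arc leads from $x$ to a vacant vertex.
\item Every vacant vertex of $V_1$ is crowded.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Consider any vertex $x$. Every edge leaving its cell has length $D$ and starts at $h_x$ or at a link other than $z_{xx}$. A path from $z_{xx}$ to one of these points is either a single edge of length $D$, or has at least two edges, each of length at least $D/2$. Hence $z_{xx}$ is at distance $D$ from $h_x$, and at distance $2D>\cost(C)$ from all other cells. It follows that each of the $K$ cells contains a center.

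(b) The center nearest to $z_{xx}$ is $h_x$, so $\cost(C)\ge D=2\lambda_m$, and thus $i<m$. Consider an arc $(x,y)$. A path from $z_{xy}$ that continues past $c_x$ has length at least $2\lambda_i$. As $y\in V_i\cup V_{i+1}$, a path that continues past $h_y$ has length at least
$$D+\lambda_{i+1}=4m-i-1\ge2\lambda_i.$$
So one of $z_{xy}$, $c_x$, $h_y$ is a center. Since $x$ is pinned, it must be $h_y$.

(c) Let $x\in V_1$ be vacant. All points other than $p_x$ and $h_x$ are at distance at least $D+\lambda_1>\cost(C)$ from $p_x$, so $p_x\in C$. As $d(p_x,z_{xx})=2D$, the link $z_{xx}$ needs a second center in the cell.
\end{proof}

The next lemma says that the fraction of vacant vertices in a layer must avoid the interval $[1/4,1/2]$, and that a small fraction is passed on to the next layer.

\begin{lemma}\label{lem:gap}
Suppose that $\cost(C)<2\lambda_i$, that $|C|\le K+n_i/4$, and that at most half of $V_i$ is vacant. Then less than a quarter of $V_i$ is vacant, $i<m$, and at most half of $V_{i+1}$ is vacant.
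\end{lemma}

\begin{proof}
By Claim~\ref{cl:local}(a), at most a quarter of $V_i$ is crowded, so at least a quarter is pinned. By Claim~\ref{cl:local}(b), we have $i<m$, and no arc leads from a pinned vertex of $V_i$ to a vacant vertex. Claim~\ref{cl:mix} now implies that less than a quarter of $V_i$ is vacant. Consequently, more than half of $V_i$ is pinned. The children of these vertices make up more than half of $V_{i+1}$, and none of them is vacant.
\end{proof}

\subsection{All layers in sequence}\label{sec23}

\begin{proof}[Proof of Theorem~\ref{thm1}]
It suffices to prove the quantitative statement. We only look at the steps $k_0\le k\le k_{m-2}$. These exist, since $n\ge3K$. We have $k_{m-2}\le(\frac{27}{26}+\frac2{729})n_m\le2\cdot27^mq$, so if $q$ is large enough, then $f(k)\le q$ at all these steps.

Suppose that $\cR<2-4/m$. Let $0\le j\le m-2$, and let $k$ be one of these steps with $k_j\le k\le k_{j+1}$. Using Lemma~\ref{lem:opt} and $\lambda_j\ge m$, we get
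\begin{equation}\label{eq:window}
\cost(C_k)<\Big(2-\frac4m\Big)\lambda_j\le2\lambda_{j+2}
\qquad\text{and}\qquad
|C_k|\le K+2n_{j+1}+q\le K+\frac{n_{j+2}}4.
\end{equation}
We show by induction on $j=0,\dots,m-2$ that \emph{at step $k_j$, at most half of $V_{j+2}$ is vacant}.

At step $k_0$, the cost is below $2\lambda_1$ and there are at most $K+q\le K+n_1/4$ centers. By Claim~\ref{cl:local}(a) and (c), at most $q\le n_1/2$ vertices of $V_1$ are vacant. Lemma~\ref{lem:gap} with $i=1$ gives the statement for $j=0$.

Assume the statement for some $j<m-2$, and let $i=j+2$. Consider a step $k$ with $k_j\le k<k_{j+1}$ at which at most half of $V_i$ is vacant. By~\eqref{eq:window} and Lemma~\ref{lem:gap}, less than a quarter of $V_i$ is in fact vacant. At most $q\le n_i/4$ hubs are then closed, so at step $k+1$ again at most half of $V_i$ is vacant. The property thus persists up to step $k_{j+1}$. There, one more application of~\eqref{eq:window} and Lemma~\ref{lem:gap} shows that at most half of $V_{i+1}$ is vacant, completing the induction.

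At step $k_{m-2}$, the hypotheses of Lemma~\ref{lem:gap} now hold with $i=m$. This contradicts its conclusion $i<m$.
\end{proof}

\section{The upper bounds}\label{sec3}

In this section we write $r_k=\OPT_k$. We let $O_k$ be an optimal set of $k$ centers, and $G_k$ the set of the first $k$ points in a fixed run of Gonzalez's algorithm. Thus $G_k\subseteq G_{k+1}$ and $\cost(G_k)\le2r_k$~\cite{Gon85}. For $k\ge n$, we set $O_k=G_k=S$ and $r_k=0$.

The \emph{projection} of $O_i$ onto a set $H$ is obtained by moving each point of $O_i$ to a nearest point of $H$. No center moves by more than $\cost(H)$, so the projection has cost at most $r_i+\cost(H)$. The same bound holds if only some of the centers are moved.

\subsection{Amortized recourse}\label{sec31}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Let $p=\lceil\log_{1+\eps}(2/\eps)\rceil$ and $t_1=1$. If $t_j<n$, let $t_{j+1}$ be the first $k>t_j$ with $r_k\le r_{t_j}/(1+\eps)$; otherwise let $t_{j+1}=n$. The sets $H_j=G_{t_{j+p}}$ are nested, and $\cost(H_j)\le2r_{t_{j+p}}\le\eps r_{t_j}$.

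Project $O_{t_j}$ onto $H_j$, and add points of $H_j$ to obtain a set $A_j$ of exactly $t_j$ points. The algorithm switches to $A_j$ at step $t_j$ and keeps it while $k<t_{j+1}$. Its cost is at most $(1+\eps)r_{t_j}\le(1+\eps)^2r_k$.

Since $A_{j-1}\subseteq H_j$, the switch to $A_j$ closes at most $|H_j\setminus A_j|=t_{j+p}-t_j$ centers. Suppose that $A_J$ is in use at step $k$. Each of the last $p$ switches closes at most $k$ centers. The earlier ones together close at most $\sum_{j\le J-p}(t_{j+p}-t_j)\le p\,t_J\le pk$, as the sum telescopes.
\end{proof}

\subsection{Walking from greedy to optimal}\label{sec32}

For Theorem~\ref{thm2}, we distinguish two situations. If the optimum is about to drop, then a small modification of the greedy solution beats the factor $2$. If it is not, then an optimal solution stays good for a while. The two lemmas below provide the modification and the transitions between the situations.

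For each $\ell$, we partition $S$ into at most $\ell$ sets, the \emph{$\ell$-clusters}, by assigning every point to a nearest center in $O_\ell$. Each $\ell$-cluster has diameter at most $2r_\ell$.

\begin{lemma}\label{lem:merge}
Let $k\le\ell$, and suppose that $B\subseteq S$ meets all but at most $\sigma$ of the $\ell$-clusters. Then there is a set $W$ with $|W|\le k$, $\cost(W)\le r_k+r_\ell$, and $|W\setminus B|\le\sigma+\ell-k$.
\end{lemma}

\begin{proof}
List one point from each $\ell$-cluster, taken from $B$ whenever possible. It covers its cluster within $2r_\ell\le r_k+r_\ell$. Group the clusters according to the point of $O_k$ nearest to their center. This point covers all clusters of its group within $r_k+r_\ell$. As long as the list has more than $k$ entries, some group contributes at least two, and we replace all entries of that group by its point of $O_k$. Each replacement shortens the list, so there are at most $\ell-k$ of them.
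\end{proof}

A \emph{move} deletes at most one point from a set and inserts at most one. An \emph{$\ell$-walk} is a sequence of sets of size at most $\ell$, each obtained from the previous one by a move. Any two sets $X,Y$ of size at most $\ell$ are joined by a \emph{direct} $\ell$-walk of at most $\ell$ moves, all of whose sets contain $X\cap Y$: in each move, delete a point of $X\setminus Y$ if any remains, and insert a point of $Y\setminus X$ if any is missing.

\begin{lemma}\label{lem:walk}
Let $s\le\ell$ and $i\le\ell$.
\begin{enumerate}[(a)]
\item There is an $\ell$-walk of at most $2\ell$ moves from $G_s$ to $O_\ell$ with the following property. For every set $B$ on it and every $k\in[s,\ell]$, some set $W$ has $|W|\le k$, $\cost(W)\le r_k+r_\ell$, and $|W\setminus B|\le2(\ell-s)$.
\item There is an $\ell$-walk of at most $2\ell$ moves from $O_\ell$ to $O_i$, every set of which has a subset $W$ with $|W|\le i$ and $\cost(W)\le r_i+r_\ell$.
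\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P$ be the longest prefix of the greedy sequence whose points lie in distinct $\ell$-clusters. Either $P=S$, or a point farthest from $P$ shares a cluster with a point of $P$. In both cases $\cost(P)\le2r_\ell$. Extend $P$ to a set $Q$ with exactly one point in each $\ell$-cluster. Walk directly from $G_s$ to $Q$, and then replace the points of $Q$ by the centers of their clusters, one at a time.

In the second part of this walk, every set meets all clusters, and Lemma~\ref{lem:merge} applies with $\sigma=0$. In the first part, every set contains $G_s\cap Q$. If $|P|\le s$, it thus contains $P$, and we take $W=P$. Otherwise it contains $G_s$, which meets $s$ clusters, and Lemma~\ref{lem:merge} applies with $\sigma=\ell-s$.

(b) First delete the points of $O_\ell$ that are not in the projection of $O_i$ onto $O_\ell$. Then undo the projection, one center of $O_i$ at a time.
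\end{proof}

\subsection{Worst-case recourse}\label{sec33}

We now prove Theorem~\ref{thm2}. Fix the constants
$$L=\lceil7/\gamma\rceil,\quad T=4L,\quad \kappa=3LT,\quad A=2L\lceil\log_2(2L)\rceil,\quad \eps=2^{-A-2},\quad \eta=\frac{\eps}{2T+3}.$$
We aim for the ratio $2-\eta$, which is of the claimed form. Write
$$k^+=k+\lfloor k/L\rfloor\qquad\text{and}\qquad w_k=k/L+\kappa.$$
For $k\ge\kappa$, we have $k^+\ge k+3T$ and $k^+\ge(1+\frac1{2L})k$.

A \emph{witness} for a set $B$ at step $k$ is a set $W$ with $|W|\le k$, $\cost(W)\le(2-\eta)r_k$, and $|W\setminus B|\le2w_k$. A \emph{guide} is a sequence $B_1,B_2,\dots$ in which every $B_k$ has a witness at step $k$, and
\begin{equation}\label{eq:guide}
|B_k|\le k+w_k,\qquad|B_k\setminus B_{k+1}|\le2w_k.
\end{equation}

\begin{lemma}\label{lem:guide}
Every input has a guide.
\end{lemma}

This lemma implies Theorem~\ref{thm2}. Indeed, form $C_k$ by adding points of $B_k$ to its witness until the set has $k$ points or contains $B_k$. Then $\cost(C_k)\le(2-\eta)r_k$ and $|C_k\setminus B_k|\le2w_k$, and the size bound in~\eqref{eq:guide} gives $|B_k\setminus C_k|\le3w_k$. Therefore
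$$|C_k\setminus C_{k+1}|\le|C_k\setminus B_k|+|B_k\setminus B_{k+1}|+|B_{k+1}\setminus C_{k+1}|\le4w_k+3w_{k+1}\le\gamma k+7\kappa+1.$$

\begin{proof}[Proof of Lemma~\ref{lem:guide}]
Call a step $k$ \emph{steep} if $r_{k^+}\le(1-\eps)r_k$, and \emph{flat} otherwise. We use three observations.

\begin{enumerate}[(i)]
\item If $k$ is steep, then $G_k$ has a witness at step $k$. This is Lemma~\ref{lem:walk}(a) with $s=k$ and $\ell=k^+$.
\item If $t$ is flat and $t\le i\le k\le t^+$, then $O_i$ is its own witness at step $k$, since $r_i\le r_t<r_k/(1-\eps)$.
\item Suppose that $\ell\le(s+2T)^+$. Then $\ell\le s+s/L+2T+8\le s+w_s$, and hence $\lceil\ell/L\rceil\le2w_s$. We can therefore \emph{run} any $\ell$-walk of at most $4\ell$ moves \emph{from step $s$}: let $B_s$ be its first set, and make up to $\lceil\ell/L\rceil$ moves per step, so that $B_{s+T}$ is its last set. This respects~\eqref{eq:guide}. Moreover, $2(\ell-s)\le2w_s$, so the sets $W$ of Lemma~\ref{lem:walk} satisfy the last condition required of a witness.
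\end{enumerate}
Every walk that we run below has $\ell\le(s+2T)^+$.

We construct the guide in stages. We say that we have \emph{reached} a step $t\ge\kappa$ if either
\begin{itemize}
\item $t$ is steep, the guide is constructed up to step $t$, and $B_k=G_k$ for $t-T\le k\le t$; or
\item $t$ is flat, the guide is constructed up to step $t+T$, and $B_{t+T}=O_i$ for some $i\in[t,t+T]$.
\end{itemize}
At a step $k\le\kappa$, the set $O_k$ is a witness for every set. If $\kappa$ is steep, we thus reach it by setting $B_k=G_k$ for $k\le\kappa$. If it is flat, we reach it by setting $B_k=O_\kappa$ for $k\le\kappa+T$, using (ii).

\paragraph{Continuing from a steep step $t$.}
By (i), we may set $B_k=G_k$ as long as the steps are steep. If they all are, the guide is complete. Otherwise, let $j$ be the first flat step after $t$. Then $j-1$ is steep, and $B_k=G_k$ for $j-1-T\le k\le j-1$. We show how to reach $j$.

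Suppose first that $r_i\le(1-\eta)r_{i-1}$ for some $i\in[j,j+T]$. Let $s=j-1-T$ and $\ell=i$. Discard the part of the guide after step $s$, run the walk of Lemma~\ref{lem:walk}(a) from step $s$, and keep its last set $O_i$ up to step $j+T$. For $s\le k<i$, we have $r_k+r_\ell\le(2-\eta)r_k$, so the lemma provides witnesses. For $i\le k\le j+T$, we use (ii).

If there is no such $i$, then $r_{j+T}\ge(1-(T+1)\eta)\,r_{j-1}$. Let $s=i=j$ and $\ell=(j-1)^+\ge j+T$. From step $j$, run the concatenation of the two walks of Lemma~\ref{lem:walk}, which leads from $G_j$ through $O_\ell$ to $O_j$. Since $j-1$ is steep, at each step $k\in[j,j+T]$ the lemma provides a set of at most $k$ points, of cost at most
$$r_j+r_\ell\le(2-\eps)r_{j-1}\le(2-\eta)\big(1-(T+1)\eta\big)r_{j-1}\le(2-\eta)r_k.$$
These sets are witnesses. In both cases we have reached $j$.

\paragraph{Continuing from a flat step $t$.}
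Here $r_t>0$, and $B_{t+T}=O_i$ with $t\le i\le t+T$. Define $t_0=t$, $t_{a+1}=t_a^+$, and $\delta_a=1-r_{t_a}/r_t$. Flatness means that $\delta_1<\eps$. Let $a\ge1$ be the first index for which $a=A$ or
\begin{equation}\label{eq:exit}
\delta_{a+1}\ge2\delta_a+\eps.
\end{equation}
For $1\le b<a$, we have $\delta_{b+1}+\eps<2(\delta_b+\eps)$, so $\delta_a<2^a\eps\le1/4$. Put $u=t_a$ and $s=u-2T\ge t+T$. Then
\begin{equation}\label{eq:hold}
\cost(O_i)\le r_t\le\tfrac43r_k\le(2-\eta)r_k\qquad\text{for all }k\le u.
\end{equation}
We keep $B_k=O_i$, which is its own witness, up to step $s$. We show how to reach $u$.

Suppose first that~\eqref{eq:exit} holds, and let $\ell=u^+$. Then
$$r_t+r_\ell=(2-\delta_{a+1})r_t\le2r_u-\eps r_t\le(2-\eps)r_u.$$
As $r_t\ge r_u$, this shows that $u$ is steep. From step $s$, run the concatenation of the two walks of Lemma~\ref{lem:walk} backwards, from $O_i$ through $O_\ell$ to $G_s$. It ends at step $u-T$. Enlarge its last set to $G_{u-T}$, and continue with $B_k=G_k\supseteq G_s$ up to step $u$. This respects~\eqref{eq:guide}. At each step $k\in[s,u]$, the lemma provides a set of at most $k$ points, of cost at most $r_t+r_\ell\le(2-\eps)r_k$, and this set is a witness. We have reached $u$.

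Otherwise $a=A$, so $u\ge(1+\frac1{2L})^At\ge2Lt$ and $s\ge Lt$. Hence $|O_i|\le2t\le2w_s$. By~\eqref{eq:hold}, $O_i$ is now a witness for \emph{every} set at all steps in $[s,u]$. If $u$ is steep, run a direct $u$-walk from $O_i$ to $G_s$, starting at step $s$, and continue with the greedy sets as above. If $u$ is flat, run a direct $u$-walk from $O_i$ to $O_u$ instead, and keep $O_u$ up to step $u+T$, using (ii). In both cases we have reached $u$.

\medskip
Each stage either completes the guide or reaches a later step. All steps $k\ge n$ are steep, so the guide is complete after finitely many stages.
\end{proof}

\section{Conclusion and the use of AI}\label{sec4}

The factor $2$ is the price of every sublinear bound on the recourse per step, and it drops as soon as the bound is linear. Several questions remain. With recourse $\gamma k+O_\gamma(1)$ and small $\gamma$, Theorems~\ref{thm1} and~\ref{thm2} place the best ratio between $2-O(1/\log(1/\gamma))$ and $2-2^{-O(\gamma^{-1}\log(2/\gamma))}$, so the rate at which it approaches $2$ is open. Without recourse, the factor of extra centers at which the barrier breaks lies between $10/9$ and $4$. We also do not know whether Theorems~\ref{thm1} and~\ref{thm3} hold on the line, or whether randomization can beat the factor $2$ in expectation.

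The constructions, proofs, and text of this paper were produced by an AI model (Claude). None of the proofs relies on a computer calculation.

\end{document}
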